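\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Decentralized Heading Desynchronization with Non-Identical Rate Constraints using Pulse-Coupled Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pulse-coupled oscillators allow a team of robots to spread its headings evenly without exchanging data. Anglea and Wang obtained such a result under a constraint on the turning rate, provided that all robots turn at the same rate and have the same coupling strengths. In this paper, we remove both requirements for the same control law, still assuming an all-to-all network with a common oscillator frequency and no delay. If the forward coupling strengths are positive, the headings desynchronize exponentially fast, even though robots may overtake each other and pulses may be lost at random. This holds for almost all initial headings, and for all of them if simultaneous pulses are processed one at a time. We also determine the worst-case time for \(N\) robots to reach accuracy \(\varepsilon\le N^{-2}\) when, in addition, no pulse is lost, the turning rates are below the oscillator frequency, the parameters lie in fixed ranges, and \(N\) is large. The number of periods is \(\Theta(N+\log\frac1\varepsilon)\), \(\Theta(N^2\log\frac1\varepsilon)\), or \(e^{\Theta(N)}\log\frac1\varepsilon\), according to an explicit condition on the coupling strengths.

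Index - control constraint, heading control, desynchronization, pulse-coupled oscillators, heterogeneous networks, convergence time
\end{abstract}

\section{Introduction}

Teams of mobile robots used for search or monitoring often need to face in evenly spaced directions. A practical controller for this task should need little communication and must respect the finite speed at which a robot can turn. It should also tolerate differences between the robots, and its convergence time should scale well with the size of the team.

The pulse-coupled oscillator (PCO) model \cite{peskin,mirollo} needs very little communication, since each agent broadcasts one anonymous pulse per cycle. Phase response functions that space the phases evenly were developed by Pagliari, Hong, and Scaglione \cite{pagliari}, Gao and Wang \cite{gao16,gao17}, and Ferrante and Wang \cite{ferrante}, who also proved robustness to small frequency perturbations. In these works the phases jump instantaneously. Anglea and Wang \cite{anglea} replaced the jumps by turns at a finite rate. Their main result \cite[Theorem~3]{anglea} states that identical robots with distinct initial headings desynchronize in an all-to-all network.

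The arguments in \cite{gao16,gao17,ferrante,anglea} use one injective phase update shared by all agents. In \cite{anglea} this update keeps the firing order fixed, which is no longer guaranteed when one robot turns faster than another. For this reason, \cite[Remark~7]{anglea} requires a mixed team to turn no faster than its slowest member, and heterogeneous rate constraints are left there as an open problem.

A second difficulty is that \cite{anglea} gives no convergence time. Estimates do exist for other algorithms with instantaneous jumps. For DESYNC, which stores neighboring firing times but does not need to know \(N\), the usual estimate is \(O(N^2\log\frac1\varepsilon)\) rounds \cite{patel}. Deligiannis et al.\ \cite{deligiannis} proved that a slight modification of DESYNC and an accelerated version bring the sum of squared spacing errors below \(\epsilon\) in \(O(N/\epsilon)\) and \(O(\sqrt{N/\epsilon})\) rounds. For a sum of absolute errors \(\varepsilon\), the measure used here, these bounds give \(O(N^2/\varepsilon^2)\) and \(O(N/\varepsilon)\). We know of no matching upper and lower bounds for rate-constrained PCO desynchronization, even with identical robots.

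In this paper, we address both difficulties. We keep the control law of \cite{anglea} and its assumptions of all-to-all coupling, a common frequency, and no delay. We prove exponential convergence for arbitrary individual rate limits and coupling strengths under random pulse loss, provided that the forward strengths are positive. Simultaneous firings need a convention, but almost no initial condition produces them. When there is no loss and the turning rates are below the oscillator frequency, we show that the worst-case convergence time is linear, quadratic, or exponential in \(N\), and we determine when each case occurs. The upper bounds are global, so they include the transient in which the actuators saturate and the robots change order.

Our approach is to follow the sequence of pulse times and to disregard which robot emits each pulse. Several of the tools are borrowed. The observation that a short gap travels through the network until it meets a long one is due to Gao and Wang \cite{gao16}. Shrinking an interval that contains all states is standard in consensus theory \cite{tsitsiklis}, comparison with a barrier is the usual maximum principle, and the three time scales are familiar from birth-and-death chains \cite{levin}. The work lies in making these tools apply to saturated robots that overtake each other.

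Section \ref{sec:prelim} reviews the oscillator model, and Section \ref{sec:model} describes the heading control. We prove convergence in Section \ref{sec:desync} and determine the convergence time in Section \ref{sec:time}. Section \ref{sec:conclusion} concludes the paper.

\section{Oscillator Preliminaries}\label{sec:prelim}

Consider \(N\ge2\) oscillators with phases \(\phi_i\in[0,2\pi)\), fundamental frequency \(\omega_0\), and period \(T=2\pi/\omega_0\). An oscillator fires a pulse when its phase reaches \(2\pi\), and then restarts from zero. We use the phase response function of \cite{gao17,anglea} with individual coupling strengths:
\begin{equation}\label{eq:prf}
F_i(\phi)=\begin{cases}
l_{1,i}\,(\frac{2\pi}{N}-\phi) & 0\le\phi<\frac{2\pi}{N}\\
0 & \frac{2\pi}{N}\le\phi\le2\pi\frac{N-1}{N}\\
l_{2,i}\,(2\pi\frac{N-1}{N}-\phi) & 2\pi\frac{N-1}{N}<\phi<2\pi.
\end{cases}
\end{equation}
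The forward and backward strengths lie in ranges
\[
l_{1,i}\in[l_1^-,l_1^+]\subset[0,1),\qquad l_{2,i}\in[l_2^-,l_2^+]\subset[0,1).
\]
The backward strength will mostly appear through
\[
\kappa_i=\frac{l_{2,i}}{1-l_{2,i}},\qquad \kappa^\pm=\frac{l_2^\pm}{1-l_2^\pm}.
\]
We omit the index \(i\) when the robot is clear from the context, and we write \(x_+=\max\{x,0\}\).

\section{Pulse-Based Heading Coordination of Non-Identical Robots}\label{sec:model}

Robot \(i\) has a heading \(\theta_i\) and its own rate limit \(\omega_{\max,i}\). As in \cite{anglea}, its phase satisfies \(\phi_i(0)=\theta_i(0)\) and
\begin{equation}\label{eq:control}
\dot\theta_i=\dot\phi_i-\omega_0,\qquad |\dot\theta_i|\le\omega_{\max,i}.
\end{equation}
We set \(\rho_i=\omega_{\max,i}/\omega_0\in[\rho^-,\rho^+]\subset(0,\infty)\).

Every robot starts at rest. On receiving a pulse, it discards any unfinished turn and starts to turn through the angle \(F_i(\phi_i)\) at speed \(\omega_{\max,i}\). We call this angle a \emph{command}, forward if it is positive and backward if it is negative. A robot stops turning when it completes its command or fires.

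Pulses are broadcast to all robots without delay, but they may be lost. Given the history up to the emission of a pulse, each other robot receives it with probability at least \(p>0\). The value \(p=1\) means that no pulse is lost.

A \emph{tie} occurs when several robots reach the threshold together. We let them fire one after another at that instant, in any order. A robot that is waiting to fire ignores these pulses, and one that has already fired receives the later ones at phase zero. This convention is almost never used.

\begin{proposition}\label{prop:ties}
Fix, for every \(k\), the set of robots that miss the \(k\)th pulse. Then the initial headings that lead to a tie lie in a countable union of hyperplanes. If the robots are identical and no pulse is lost, distinct initial headings never lead to a tie.
\end{proposition}
\begin{proof}
Let \(t^*\) be the time of the first tie. Record which robots tie, which robot emits each earlier pulse, which branch of \eqref{eq:prf} each reception uses, and which commands are completed. There are countably many such records. Fix one, and regard \(t^*\) and the phases at \(t^*\) as parameters. Two of these phases equal \(2\pi\), so at most \(N-1\) parameters are free.

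We recover the trajectory from these parameters, treating the pulses in reverse order. The \emph{next event} of a robot is its next reception, its next firing, or \(t^*\), whichever comes first. The emitter of a pulse rests until its next event, so its phase at that event determines the time of the pulse. A receiver with phase \(\phi\), whose next event comes a time \(\Delta\) later, then has phase \(\phi+\omega_0\Delta+F_i(\phi)\) or \(\phi+(\omega_0\pm\omega_{\max,i})\Delta\). The coefficient of \(\phi\) is \(1\), \(1-l_{1,i}\), or \(1-l_{2,i}\), so we can solve for \(\phi\). Finally, every robot rests from time zero until its first event. All these steps are affine, so the initial headings lie in an affine subspace of dimension at most \(N-1\).

For identical robots without loss, the phases of all receivers are carried from one pulse to the next by the same map, namely \(\phi+\omega_0\Delta\) plus \(F(\phi)\) clipped to \([-\omega_{\max}\Delta,\omega_{\max}\Delta]\). This map is strictly increasing, and its values exceed the phase \(\omega_0\Delta\) of the emitter. Hence distinct phases stay distinct.
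\end{proof}

Let \(\Delta_1(t),\dots,\Delta_N(t)\) be the angles between circularly adjacent headings, in whatever order the robots stand at time \(t\). We use the desynchronization measure of \cite{gao16},
\[
P(t)=\sum_{i=1}^N\Big|\Delta_i(t)-\frac{2\pi}{N}\Big|.
\]
We say that the headings \emph{desynchronize} if each heading converges and \(P(t)\to0\).

\section{Desynchronization under Non-Identical Rate Constraints}\label{sec:desync}

In the lemmas and proofs that follow, angles are measured in units of \(2\pi/N\) and time in units of \(T/N\). The threshold and the period are then \(N\), the fundamental frequency and the desired spacing are \(1\), and robot \(i\) turns at speed \(\rho_i\). The measure \(P\) stays in radians. We use the constants
\begin{gather*}
a=\min\Big\{l_1^-,\frac{\rho^-}{1+\rho^-}\Big\},\quad
b=\max\Big\{l_1^+,\frac{\rho^+}{1+\rho^+}\Big\}<1,\\
\gamma=a(1-l_2^+).
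\end{gather*}

\subsection{Pulse Times and Due Times}

Assign to robot \(i\) a virtual pulse at time \(-\phi_i(0)\), which no robot receives. List all pulses in order of emission, with times \(t_0\le t_1\le\cdots\). Pulses \(0,\dots,N-1\) are the virtual ones. Define
\[
u_k=k-t_k,\qquad g_k=t_{k+1}-t_k,\qquad e_k=(1-g_k)_+.
\]
Thus \(g_k\) is the gap after pulse \(k\), and \(e_k\) is the amount by which it is too short. Since \(u_{k+1}-u_k=1-g_k\), we have \(e_k=(u_{k+1}-u_k)_+\) and \(u_{k+1}\le u_k+1\). We call \(k\) \emph{good} if the emitter of pulse \(k\) does not miss pulse \(k+1\). When \(p=1\), every \(k\ge N-1\) is good.

\emph{Cycle} \(k\) is the motion of the emitter of pulse \(k\) from that pulse until its next firing. Every real pulse ends one cycle, so exactly \(k+1\) cycles have ended once pulse \(k+N\) is emitted. During a cycle, the \emph{predicted firing time}
\[
q(t)=t+N-\phi(t)
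\]
satisfies \(\dot q=-\dot\theta\) and \(q(t)\ge t\), with equality at the firing.

A backward command at time \(t'\) moves \(q\) up toward the value
\begin{equation}\label{eq:target}
q(t')+l_2\big(t'+1-q(t')\big)<t'+1.
\end{equation}
The phase then stays above \(N-1\) until the robot fires. Hence all forward turning in a cycle precedes all backward turning. If \(f_k\) is the total forward angle in cycle \(k\), the minimum of \(q\) over that cycle is
\[
s_k=t_k+N-f_k.
\]
We call \(s_k\) the \emph{due time}. A cycle ends at its due time plus its total backward angle.

The forward angle satisfies
\begin{equation}\label{eq:f}
f_k\le b\,e_k,\qquad\text{and}\qquad f_k\ge a\,e_k\ \text{ if \(k\) is good}.
\end{equation}
Indeed, the robot rests at least until its phase is \(g_k\), so \(f_k=0\) if \(g_k\ge1\). Otherwise, suppose that a forward command arrives at phase \(\phi\in[g_k,1)\). The angle already turned is at most \(\frac{\rho}{1+\rho}(\phi-g_k)\), with equality if the robot has turned without pause since \(t_{k+1}\). Moreover,
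\[
a\,e_k\le\frac{\rho}{1+\rho}(\phi-g_k)+l_1(1-\phi)\le b\,e_k.
\]
Applying this to the last forward command gives the upper bound. If \(k\) is good, the robot turns without pause until it completes a command or its phase reaches \(1\). Either outcome gives the lower bound.

By \eqref{eq:f}, every cycle lasts at least \(N-b>1\), so pulses do not accumulate. We can therefore sort the due times as \(\sigma_0\le\sigma_1\le\cdots\), and we set
\[
v_k=k+N-\sigma_k.
\]
Two counting facts will replace the invariance of the firing order:
\begin{itemize}
\item[(C1)] Among any \(k+1\) cycles, one has due time at least \(\sigma_k\).
\item[(C2)] If \(k\) cycles are excluded, one of the others has due time at most \(\sigma_k\).
\end{itemize}

\subsection{Effects of Rate Constraints on Pulse Times}

\begin{lemma}\label{lem:basic}
Let \(k\ge0\) and \(m=k+N\). Then
\begin{gather}
\max\{u_k,u_m\}\le v_k\le u_k+b\,e_k,\label{eq:A}\\
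v_k\ge\min\{u_k+f_k,\ u_{k-1}+1\}\quad(k\ge1),\label{eq:B}\\
u_m+\kappa^+e_{m-1}\ge\min\{v_k,\ u_{m-2}+1\}.\label{eq:C}
\end{gather}
If \(p=1\) and \(k\ge1\), then also
\begin{equation}\label{eq:D}
v_k-u_m\ge\min\{\kappa^-e_{m-1},\ \rho^-g_{m-1},\ g_{m-1}\}.
\end{equation}
\end{lemma}
\begin{proof}
Applying (C1) to cycles \(0,\dots,k\) gives \(\sigma_k\le t_k+N\) and, for \(k\ge1\), \(\sigma_k\le\max\{s_k,t_{k-1}+N\}\). These are \(u_k\le v_k\) and \eqref{eq:B}. Applying (C1) to the cycles ended by pulses \(N,\dots,m\) gives \(\sigma_k\le t_m\), which is \(u_m\le v_k\). The quantity
\[
t_j-b\,e_j=\min\{t_j,\ (1-b)t_j+b(t_{j+1}-1)\}
\]
is nondecreasing in \(j\). Hence \eqref{eq:f} gives
\begin{equation}\label{eq:later}
s_j\ge t_k+N-b\,e_k\qquad\text{for all }j\ge k,
\end{equation}
and (C2) completes the proof of \eqref{eq:A}.

Inequality \eqref{eq:C} is equivalent to \(t_m-\kappa^+e_{m-1}\le X\), where \(X=\max\{\sigma_k,t_{m-2}+1\}\). By (C2), some cycle with due time \(s\le\sigma_k\) is not ended by any of the pulses \(N,\dots,m-1\). There are three cases.
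\begin{enumerate}
\item It has no backward command before pulse \(m\). Then \(q\) attains its minimum at some time \(t\ge t_m\), so \(t_m\le s\le X\).
\item Its last backward command before pulse \(m\) comes from pulse \(m-2\) or earlier. Then \(t_m\le q(t_m)\le t_{m-2}+1\le X\) by \eqref{eq:target}.
\item It has a backward command from pulse \(m-1\). The value \(q_0=q(t_{m-1})\) equals \(s\) if this is its first backward command, and is at most \(t_{m-2}+1\) otherwise. Thus \(q_0\le X\). By \eqref{eq:target}, \(t_m\le q_0+l_2(t_{m-1}+1-q_0)\), which rearranges to \(t_m-\kappa(1-g_{m-1})\le q_0\).
\end{enumerate}

For \eqref{eq:D}, we may assume that \(0<g_{m-1}<1\). The emitter of pulse \(m\) then receives pulse \(m-1\) at a phase above \(N-1\), since from any other phase it would need time at least \(1\) to fire. If it is still turning at \(t_m\), it has turned backward by at least \(\rho^-g_{m-1}\). Otherwise it completes the command, whose size is \(\kappa e_{m-1}\) by the computation in case 3. The other \(k\) cycles ended by pulses \(N,\dots,m\) are due no later than \(t_m-g_{m-1}\). Since \(v_k-u_m=t_m-\sigma_k\), (C1) gives \eqref{eq:D}.
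\end{proof}

Let \(I_k\) be the smallest interval containing \(u_k,\dots,u_{k+N-1}\), and let \(D_k\) be its length. The virtual pulses lie in \((-N,0]\), so \(I_0\subset[0,2N)\) and \(D_0<N\).

\begin{lemma}\label{lem:window}
The intervals satisfy \(I_{k+1}\subset I_k\), and \(P(t)\le2\pi D_k\) for all \(t\ge k+N\). If \(D_k\to0\), the headings desynchronize.
\end{lemma}
\begin{proof}
With \(m=k+N\), we have
\begin{equation}\label{eq:nested}
\min\{u_k,u_{m-1}\}\le u_m\le v_k\le\max\{u_k,u_{k+1}\}.
\end{equation}
The last two inequalities follow from \eqref{eq:A}. The first is clear if \(e_{m-1}>0\), and otherwise follows from \eqref{eq:C} and \(u_{m-2}+1\ge u_{m-1}\). Thus the intervals are nested. In particular, \(u_j\ge0\), so \(t_j\le j\) for all \(j\).

Let \(t\ge0\) satisfy \(t_{m-1}\le t<t_m\), and sort the predicted firing times of the robots at time \(t\) as \(q_0\le\dots\le q_{N-1}\). At least \(r+1\) of the running cycles started at pulse \(k+r\) or earlier. By \eqref{eq:target},
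\[
q_r\le\max\{t_{k+r}+N,\ t_{m-1}+1\}.
\]
The \(k\) ended cycles and at least \(r+1\) running cycles are due no later than \(q_r\), so \(\sigma_{k+r}\le q_r\). Therefore
\[
\min\{u_{k+r},\ u_{m-1}+r\}\le m+r-q_r\le v_{k+r},
\]
and \(m+r-q_r\in I_k\) for every \(r\). The headings are the numbers \(-q_r\) modulo \(N\). Hence each of the \(N\) spacings differs from \(1\) by at most \(D_k\), and \(P(t)\le2\pi D_k\). By nesting, this bound persists at all later times, including all \(t\ge k+N\).

At those times every heading also lies in \(\mathbb Z+I_k\). Once \(D_k<1\), a continuous heading cannot pass from one translate of \(I_k\) to another. Each heading therefore converges if \(D_k\to0\).
\end{proof}

The next lemma shows that a large value of \(u\) raises later values.

\begin{lemma}\label{lem:spread}
Let \(m=k+N\). If \(u_k,u_{m-2},u_{m-1}\ge L\), then
\[
u_m-L\ge\gamma\min\{1,\ u_k-L\}.
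\]
If in addition \(u_{k-1}\ge L\) and \(k\) is good, then
\[
u_m-L\ge\gamma\min\{1,\ u_{k+1}-L\}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:nested}, \(u_m\ge L\), so \(e_{m-1}\le u_m-L\). Since \((1+\kappa^+)^{-1}=1-l_2^+\), inequality \eqref{eq:C} gives
\[
u_m-L\ge(1-l_2^+)\min\{1,v_k-L\}.
\]
The first claim follows from \(v_k\ge u_k\). The second follows from \eqref{eq:f}, \eqref{eq:B}, and \(u_k+ae_k-L\ge a(u_{k+1}-L)\).
\end{proof}

\subsection{Desynchronization with Non-Identical Rate Constraints}

We can now prove the first main result.

\begin{theorem}\label{thm:main}
Let \(N\ge2\) robots follow the control of Section \ref{sec:model}, including its convention for ties. Let the rate limits \(\omega_{\max,i}>0\), the strengths \(l_{1,i}\in(0,1)\) and \(l_{2,i}\in[0,1)\), and the reception probability \(p>0\) be arbitrary. Then the headings desynchronize almost surely from all initial headings, and for every integer \(n\ge0\),
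\begin{equation}\label{eq:rate}
\mathbb E\Big[\sup_{t\ge(nN+1)T}P(t)\Big]\le2\pi N\Big(1-\frac{(p\gamma)^N}{N}\Big)^n.
\end{equation}
If \(p=1\), the bound holds on every trajectory.
\end{theorem}
\begin{proof}
Fix \(k\), and condition on the history up to the emission of pulse \(k+N-1\). Let \(L=\min I_k\), and choose \(j\in\{k,\dots,k+N-1\}\) with \(u_j=L+D_k\). All values of \(u\) from index \(k\) on are at least \(L\). By Lemma \ref{lem:spread}, a lower bound on \(\min\{1,u_i-L\}\) passes from an index \(i\ge k\) to \(i+N\) at the cost of a factor \(\gamma\). It passes to \(i+N-1\) at the same cost if \(i\ge k+2\) and \(i-1\) is good.

With conditional probability at least \(p^{N-1}\), all the indices \(j+r(N-1)\) with \(1\le r\le N-1\) are good. Suppose that this happens. For \(0\le r\le N-1\), start at \(j\) and take one step of length \(N\), then \(r\) steps of length \(N-1\), and then \(N-1-r\) steps of length \(N\). This gives
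\[
u_{j+N^2-r}-L\ge\gamma^N\min\{1,D_k\}\ge\gamma^ND_k/N.
\]
These are \(N\) consecutive indices, the first of which is at most \(k+N^2\). Hence \(D_{k+N^2}\le(1-\gamma^N/N)D_k\).

Since \(D_{k+N^2}\le D_k\) holds in any case, we obtain
\[
\mathbb E[D_{nN^2}]\le N\big(1-(p\gamma)^N/N\big)^n.
\]
Here \(\gamma>0\) and \(D_k\) is nonincreasing, so \(D_k\to0\) almost surely. Lemma \ref{lem:window} completes the proof.
\end{proof}

\begin{remark}
If the pattern of losses is independent of the initial headings, Proposition \ref{prop:ties} and Fubini's theorem show that Theorem \ref{thm:main} holds for almost all initial headings however ties are handled.
\end{remark}

The theorem of \cite{anglea} also allows purely backward coupling. Equal rate limits are unnecessary in that case as well.

\begin{theorem}\label{thm:backward}
Let \(p=1\), and let \(l_{1,i}=0\) and \(l_{2,i}=l_2\in(0,1)\) for all \(i\). For arbitrary rate limits \(\omega_{\max,i}>0\), the headings desynchronize on every trajectory without ties, and hence for almost all initial headings.
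\end{theorem}
\begin{proof}
See Appendix \ref{ap:backward}.
\end{proof}

\begin{remark}
Theorems \ref{thm:main} and \ref{thm:backward}, with the second part of Proposition \ref{prop:ties}, contain \cite[Theorem~3]{anglea} as the case of identical robots without loss. They do not rely on its proof.
\end{remark}

\begin{remark}
It is not enough that each robot have one nonzero strength. Suppose that \(l_{1,i}=0\) and \(l_{2,j}=0\) with \(i\ne j\). If robot \(i\) is ahead of robot \(j\) by less than \(2\pi/N\) and all other spacings exceed \(2\pi/N\), then no robot ever turns. These initial headings form an open set.
\end{remark}

\section{Convergence Time under Heading Rate Constraints}\label{sec:time}

The time guaranteed by \eqref{eq:rate} is exponential in \(N\). We now determine when it can be improved. Throughout this section and Appendices \ref{ap:local} and \ref{ap:lower}, we assume that
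\begin{equation}\label{eq:standing}
N\ge3,\qquad p=1,\qquad l_1^->0,\qquad \rho^+<1.
\end{equation}
The last condition says that the phases always advance, and it can be met by the choice of \(\omega_0\). Constants may depend on \(l_1^\pm\), \(l_2^\pm\), and \(\rho^\pm\), but on nothing else. The deciding quantity is
\begin{equation}\label{eq:delta}
\delta=\max\{l_1^--\kappa^+,\ \kappa^--l_1^+\}.
\end{equation}
It is positive exactly when the intervals \([l_1^-,l_1^+]\) and \([\kappa^-,\kappa^+]\) are disjoint.

\subsection{Effects of Rate Constraints near Extreme Values}

If each robot responded only to the two pulses adjacent to its own, and completed both commands, we would have
\[
u_m+\kappa e_{m-1}=u_k+l_1e_k,\qquad m=k+N.
\]
Saturation and clusters of pulses invalidate this equation. However, wherever \(u\) is nearly extreme, the inequality needed for a maximum principle survives.

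\begin{lemma}\label{lem:local}
There is a constant \(h>0\) such that the following statements hold for all \(k\ge2N\), \(m=k+N\), and \(L\in\mathbb R\).
\begin{enumerate}
\item If \(u_m\le L+h\), and \(u_j\ge L\) for \(j=k-N\), \(k-N+1\), \(k-1\), \(k\), \(k+1\), \(m-2\), \(m-1\), then
\begin{equation}\label{eq:low}
u_m+\kappa^+e_{m-1}\ge u_k+l_1^-e_k.
\end{equation}
\item If \(l_2^->0\), \(u_m\ge L-h\), and \(u_k,u_{k+1},u_{k+2}\le L\), then
\begin{equation}\label{eq:up}
u_m+\kappa^-e_{m-1}\le u_k+l_1^+e_k.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{ap:local}.
\end{proof}

\subsection{Analysis of Long Gaps}

Suppose that \(\delta\ge0\). Let \((\alpha,\beta)\) be \((l_1^-,\kappa^+)\) or \((\kappa^-,l_1^+)\), chosen so that \(\alpha-\beta=\delta\).

\begin{definition}
Let \(Z(n,i)\ge0\) be defined for integers \(n\ge0\) and \(0\le i\le N+1\), and write \(\nabla Z(n,i)=Z(n,i)-Z(n,i-1)\). We call \(Z\) a \emph{barrier} if \(Z(1,0)\ge N\),
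\begin{equation}\label{eq:slow}
\begin{gathered}
0\le\nabla Z(n+1,i)\le\nabla Z(n,i)\le h/3,\\
0\le Z(n,i)-Z(n+1,i)\le h/3,
\end{gathered}
\end{equation}
and, for \(1\le i\le N-1\),
\begin{multline}\label{eq:barrier}
Z(n,i)-Z(n+1,i)\\
\le\alpha\nabla Z(n+1,i)-\beta\nabla Z(n,i+1).
\end{multline}
\end{definition}

\begin{lemma}\label{lem:gap}
If \(Z\) is a barrier, then \(g_j\le1+Z(\lfloor j/N\rfloor-3,N-1)\) for all \(j\ge3N\).
\end{lemma}
\begin{proof}
We first trace a long gap back in time. Suppose that \(u_m<u_{m-1}\), where \(m=k+N\) and \(k\ge1\). Then \(e_{m-1}=0\) and \(u_{m-2}+1>u_m\), so \eqref{eq:C} gives \(u_m\ge v_k\ge u_k\). By \eqref{eq:nested}, \(u_{m-1}\le\max\{u_{k-1},u_k\}\). Consequently,
\[
u_k\le u_m<u_{m-1}\le u_{k-1}.
\]
Now let \(g_j>1\), so that \(g_j-1=u_j-u_{j+1}>0\). Write \(j=j_0+n^*N\) with \(2N\le j_0<3N\). Repeating the preceding step gives
\begin{equation}\label{eq:pinned}
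u_{j_0+nN}\ge u_j,\quad u_{j_0+1+nN}\le u_{j+1}\quad(0\le n\le n^*).
\end{equation}
We will use that the left sides of \eqref{eq:low} and \eqref{eq:up} are strictly increasing in \(u_m\) and nonincreasing in \(u_{m-1}\), while the right sides are nondecreasing in \(u_k\) and \(u_{k+1}\).

\emph{Case 1: \((\alpha,\beta)=(l_1^-,\kappa^+)\).} Put \([n,i]=j_0+nN-i\) and \(z(n,i)=u_j-Z(n,i)\). We claim that
\[
u_{[n,i]}\ge z(n,i)\quad\text{for }0\le i\le N-1,\ [n,i]\le j+1.
\]
This holds for \(i=0\) by \eqref{eq:pinned}, and for \(n\le1\) because \(D_0<N\). Suppose that it first fails at the index \(m=[n+1,i]\), with \(n,i\ge1\). Let \(k=[n,i]\) and \(L=z(n+1,i)-h\).

The indices listed in part 1 of Lemma \ref{lem:local} are \([n-1,i]\), \([n-1,i-1]\), \([n,i+1]\), \([n,i]\), \([n,i-1]\), \([n+1,i+2]\), and \([n+1,i+1]\). Each is smaller than \(m\) and satisfies \(u\ge z\). If the second entry is \(N\), this follows from \eqref{eq:pinned}. For \([n+1,N+1]=[n,1]\), we use instead the bound \(z(n,1)\ge z(n,i)\). By \eqref{eq:slow}, all these values of \(u\) are at least \(L\). Thus \eqref{eq:low} applies, and
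\begin{align*}
z(n+1,i)+\beta\nabla Z(n+1,i+1)&>u_m+\beta e_{m-1}\\
&\ge u_k+\alpha e_k\\
&\ge z(n,i)+\alpha\nabla Z(n,i).
\end{align*}
Since \(\nabla Z\) is nonincreasing in \(n\), this contradicts \eqref{eq:barrier}. The claim at \(j+1=[n^*+1,N-1]\) now gives \(g_j-1\le Z(n^*+1,N-1)\le Z(n^*-1,N-1)\), as required.

\emph{Case 2: \((\alpha,\beta)=(\kappa^-,l_1^+)\).} Here \(l_2^->0\). Put \([n,i]=j_0+1+nN+i\) and \(z(n,i)=u_{j+1}+Z(n,i)\). We claim that
\[
u_{[n,i]}\le z(n,i)\quad\text{for }0\le i\le N-1,\ [n,i]\le j.
\]
As before, a first failure has the form \(m=[n+1,i]\) with \(n,i\ge1\). Let \(k=[n,i]\) and \(L=z(n+1,i)+h\). The bound \(u\le z\) also holds at \([n,N]=[n+1,0]\), by \eqref{eq:pinned}. The index \([n,N+1]=[n+1,1]\) is needed only if \(i=N-1\ge2\), and there we use the bound \(z(n+1,1)\le L\). By \eqref{eq:slow}, \(u_k,u_{k+1},u_{k+2}\le L\). Thus \eqref{eq:up} applies, and
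\begin{align*}
z(n+1,i)+\alpha\nabla Z(n+1,i)&<u_m+\alpha e_{m-1}\\
&\le u_k+\beta e_k\\
&\le z(n,i)+\beta\nabla Z(n,i+1).
\end{align*}
This contradicts \eqref{eq:barrier}. The claim at \(j=[n^*-1,N-1]\) completes the proof.
\end{proof}

\subsection{Worst-Case Convergence Time}

Let \(K(N,\varepsilon)\) be the least \(K\ge0\) such that \(P(t)\le\varepsilon\) for all \(t\ge KT\), for every team of \(N\) robots with parameters in the given ranges, all initial headings, and all orderings of ties. Our second main result is the following.

\begin{theorem}\label{thm:time}
Fix parameter ranges with \(l_1^->0\) and \(\rho^+<1\), suppose that no pulse is lost, and define \(\delta\) by \eqref{eq:delta}. For all sufficiently large \(N\) and all \(0<\varepsilon\le N^{-2}\),
\[
K(N,\varepsilon)=\begin{cases}
\Theta\big(N+\log\frac1\varepsilon\big)&\text{if }\delta>0,\\[2pt]
\Theta\big(N^2\log\frac1\varepsilon\big)&\text{if }\delta=0,\\[2pt]
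e^{\Theta(N)}\log\frac1\varepsilon&\text{if }\delta<0.
\end{cases}
\]
The implied constants depend only on the ranges.
\end{theorem}
\begin{proof}
The lower bounds are proved in Appendix \ref{ap:lower}. For \(\delta<0\), the upper bound follows from Theorem \ref{thm:main}. Let \(\delta\ge0\).

Summing \(u_{j+1}-u_j=e_j-(g_j-1)_+\) and using \(u_{k-1+N}-u_{k-1}\le e_{k-1}\), which follows from \eqref{eq:A}, we obtain
\[
\sum_{j=k}^{k+N-2}e_j\le\sum_{j=k-1}^{k+N-2}(g_j-1)_+.
\]
The right side thus bounds both the total rise and the total fall of \(u_k,\dots,u_{k+N-1}\), and so it bounds \(D_k\). Taking \(k=(n+3)N+1\) in Lemmas \ref{lem:window} and \ref{lem:gap}, we find for any barrier that
\begin{equation}\label{eq:PZ}
P\le2\pi N\,Z(n,N-1)\quad\text{after \(n+5\) periods}.
\end{equation}
It remains to construct barriers.

\emph{Case \(\delta>0\).} Choose \(\mu>0\) so small that \(c=\min\{1,\alpha e^{-2\mu}-\beta e^{\mu}\}\) is positive. Let \(A=3N/h+1\) and
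\[
Z(n,i)=\tfrac h3\,G(i-cn+A),\quad G(x)=\tfrac1\mu\log(1+e^{\mu x}).
\]
We have \(G(x)\ge x\), and \(G'\) is increasing with values in \((0,1)\). This gives \(Z(1,0)\ge N\) and \eqref{eq:slow}. The function \(\log G'\) is \(\mu\)-Lipschitz. With \(x=i-cn+A\), the left side of \eqref{eq:barrier} is therefore at most \(\frac h3cG'(x)\), and the right side is at least \(\frac h3(\alpha e^{-2\mu}-\beta e^\mu)G'(x)\). Thus \(Z\) is a barrier. Since \(G(x)\le e^{\mu x}/\mu\), \eqref{eq:PZ} gives \(K=O(N+\log\frac1\varepsilon)\).

\emph{Case \(\delta=0\).} Now \(\alpha=\beta\in(0,1)\). Let \(c=\alpha/8\), \(x_n=3/h+1-cn/N^2\), \(\xi_n=\min\{1,e^{x_n}\}\), and
\[
Z(n,i)=\frac h3\Big[N(x_n)_++\xi_n\Big(i-\frac{i^2}{4N}\Big)\Big].
\]
Then \(Z(1,0)\ge N\) and \(\nabla Z(n,i)=\frac h3\xi_n(1-\frac{2i-1}{4N})\). In one step, each of \((x_n)_+\) and \(\xi_n\) decreases by at most \(c\xi_n/N^2\). Hence
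\[
0\le Z(n,i)-Z(n+1,i)\le\frac h3\cdot\frac{2c\,\xi_n}{N},
\]
and \eqref{eq:slow} holds. The right side of \eqref{eq:barrier} is at least
\[
\frac h3\,\alpha\xi_n\Big(\frac1{2N}-\frac c{N^2}\Big)\ge\frac h3\cdot\frac{2c\,\xi_n}{N}.
\]
Thus \(Z\) is a barrier. Since \(Z(n,N-1)\le\frac h3Ne^{x_n}\), \eqref{eq:PZ} gives \(K=O(N^2\log\frac N\varepsilon)=O(N^2\log\frac1\varepsilon)\).
\end{proof}

\begin{remark}
If the robots share their coupling strengths, then \(\delta=|l_1-l_2/(1-l_2)|\), however their rate limits differ. The time is then linear in \(N\), except on the curve \((1+l_1)(1-l_2)=1\), where it is quadratic up to the logarithmic factor. The experiments in \cite{anglea} use \(\rho=0.3\), \(l_1=0.8\), and \(l_2\in\{0,0.6\}\). Both choices are in the linear regime, while the intermediate value \(l_2=4/9\) is in the quadratic one.
\end{remark}

\begin{remark}
Under \eqref{eq:standing}, the rate limits affect only the constants. Exponentially slow convergence comes from unequal coupling strengths, which can push a short gap toward the same place from both sides. Setting every \(l_{2,i}=0\) always gives \(\delta>0\).
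\end{remark}

\section{Conclusions}\label{sec:conclusion}

In this paper, we showed that pulse-based heading desynchronization does not need a common turning rate or a fixed firing order. With positive forward coupling, it also tolerates unequal coupling strengths and random pulse loss. For lossless networks whose turning rates are below the oscillator frequency, we found the worst-case convergence time and showed that its order is decided by a comparison of \(l_1\) with \(l_2/(1-l_2)\).

Our analysis does not cover unequal oscillator frequencies, propagation delays, or topologies other than all-to-all. We also leave open the sharp convergence time under pulse loss, and convergence when some forward strengths vanish outside the setting of Theorem \ref{thm:backward}.

\appendices

\section{Proof of Theorem \ref{thm:backward}}\label{ap:backward}
\begin{proof}
There is no forward turning, so \(s_k=t_k+N\) and \(v_k=u_k\). By \eqref{eq:A} and Lemma \ref{lem:window}, each sequence \((u_{k+nN})_n\) is nonincreasing and bounded. It therefore converges, and so does each sequence \((g_{k+nN})_n\). The \(N\) limiting gaps have sum \(N\), and by \eqref{eq:D} each is either \(0\) or at least \(1\). If none is zero, they all equal \(1\). Then \(D_k\to0\), and Lemma \ref{lem:window} applies.

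Suppose instead that some limiting gap is zero. Then another exceeds \(1\). We can thus divide the pulses into rounds of \(N\) so that, for some \(r\ge1\), the limiting gap before pulse \(1\) of a round exceeds \(1\), those between pulses \(1,\dots,r\) equal \(1\), and the one after pulse \(r\) is \(0\).

Let \(x_{n,i}\ge0\) be the value of \(u\) at pulse \(i\) of round \(n\) minus its limit. For large \(n\), \eqref{eq:C} gives \(x_{n+1,1}=x_{n,1}\), so \(x_{n,1}=0\). The limits of \(u\) at pulses \(1,\dots,r\) coincide, so for large \(n\) \eqref{eq:D} gives
\[
x_{n+1,i}\le(1-l_2)x_{n,i}+l_2x_{n+1,i-1}\qquad(2\le i\le r).
\]
By induction on \(i\), \(x_{n,r}=O(n^r(1-l_2)^n)\).

Call a maximal run of pulses separated by vanishing gaps a \emph{group}. Let \(W_n\) be the duration of the group that starts with pulse \(r\) of round \(n\) and ends with pulse \(r'\). There are no ties, so
\begin{equation}\label{eq:width}
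0<W_n=x_{n,r}-x_{n,r'}=O\big(n^r(1-l_2)^n\big).
\end{equation}

If \(m=k+N\) is the last pulse of a sufficiently late group, then \(t_m<t_{k+1}+N\). The \(k+1\) cycles that have ended by then must therefore be cycles \(0,\dots,k\). Hence each group is eventually emitted by the same robots in every round, and the angle that a robot turns in one cycle tends to zero.

Consider the robots of our group in a late round. Their predicted firing times initially span \(W_n\). Before the first of them fires again, only pulse \(r-1\), if \(r\ge2\), can give them a nonzero command. This command tends to zero and is completed. It replaces \(q\) by \(q+l_2(t'+1-q)_+\), where \(t'\) is the time of the pulse, so the span remains at least \((1-l_2)W_n\).

Once the first robot of the group fires, the others receive commands of size close to \(l_2\). They cannot complete these, because their turns tend to zero, so they turn without pause until they fire. The robot with the largest \(q\) turns for a time at least equal to the span. Thus
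\[
W_{n+1}\ge(1+\rho^-)(1-l_2)W_n
\]
for all large \(n\), which contradicts \eqref{eq:width}.
\end{proof}

\section{Proof of Lemma \ref{lem:local}}\label{ap:local}
\begin{proof}
We take \(h\) small in terms of the parameter ranges.

\emph{Part 1.} Lemma \ref{lem:spread} at the index \(k\) gives \(u_k,u_{k+1}\le L+h/\gamma\), so \(e_k\le h/\gamma\). The same lemma at the index \(k-N+1\) gives \(u_{k-N+2}\le L+h/\gamma^2\). By \eqref{eq:A}, \(u_{k+2}\le L+h/\gamma^2+b\). For small \(h\), it follows that
\[
g_{k+1}=1+u_{k+1}-u_{k+2}\ge1-b-h/\gamma^2\ge e_k/\rho^-.
\]
The emitter of pulse \(k\) therefore completes its command from pulse \(k+1\) by the time of pulse \(k+2\), and \(f_k\ge l_1^-e_k\). The number \(u_k+l_1^-e_k\) is at most \(L+1\), and hence at most both \(u_{k-1}+1\) and \(u_{m-2}+1\). Now \eqref{eq:B} and \eqref{eq:C} give \eqref{eq:low}.

\emph{Part 2.} Let \(h'=h/(1-b)\). Since \(e_k\le L-u_k\), \eqref{eq:A} gives
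\[
L-h\le u_m\le v_k\le L-(1-b)(L-u_k)\le L.
\]
Thus \(u_k\ge L-h'\), and
\begin{equation}\label{eq:close}
t_m-\sigma_k=v_k-u_m\le h,\qquad t_k+N\le t_m+h'.
\end{equation}

We have \(t_{k+2}-t_k=2+u_k-u_{k+2}\ge2-h'\ge1\). Hence only pulse \(k+1\) can give a forward command in cycle \(k\), and \(f_k\le l_1^+e_k\). For \(j>k\), \eqref{eq:later} gives
\[
s_j\ge m+1-(u_{k+1}+be_{k+1})\ge m+1-L>\sigma_k.
\]
By (C2), \(s_k\le\sigma_k\), and so
\[
v_k\le u_k+l_1^+e_k.
\]
It remains to prove that \(v_k-u_m\ge\kappa^-e_{m-1}\). Set
\[
\eta=a(1-l_2^+)(1-\rho^+)/8,
\]
and require \(h'\le a/2\) and \(h<\frac\eta2\min\{l_2^-,\rho^-\}\). If \(g_{m-1}\ge\eta\), the last two terms of the minimum in \eqref{eq:D} exceed \(h\), and \eqref{eq:close} finishes the proof. We therefore suppose that \(g_{m-1}<\eta\) and derive a contradiction.

\emph{Case 1: a pulse occurs at a time \(t'\in[t_m-1+\eta,\ t_m-\eta]\).} By (C1) and \eqref{eq:close}, some cycle has both its due time and its end in \([t_m-h,t_m]\). Its backward angle is at most \(h\). By \eqref{eq:f}, it started no later than \(t_m-N+1\le t'-1\). So it is running at \(t'\) with phase at least \(1\), and it does not turn forward after \(t'\). Hence \(q\le t_m\) from \(t'\) on.

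The pulse at \(t'\) and every later pulse received in this cycle thus give a backward command of size at least \(l_2^-\eta\). The robot turns without pause until it has turned through \(l_2^-\eta\) or fires. Its backward angle is therefore at least \(\min\{l_2^-\eta,\rho^-(\eta-h)\}>h\), a contradiction.

\emph{Case 2: no pulse occurs in that interval.} For every good \(j<k\), \eqref{eq:f} and \(g_j+ae_j\ge a\) give
\[
s_j\le t_{j+1}+N-a\le t_k+N-a.
\]
The other cycles with \(j<k\) start at virtual pulses, so they have \(s_j\le N\). They satisfy the same bound, because some robot emits two of the pulses \(N,\dots,2N\), and hence \(t_k>1\). By (C1) and \eqref{eq:close}, \(\sigma_{k-1}\le t_m-a/2\).

By (C2), some cycle with due time \(s\le t_m-a/2\) does not end before pulse \(m-1\). It is running at the time \(t''=t_m-\eta\), which satisfies \(s<t''<t_{m-1}\). Since \(q(t)>s\) for all \(t\ge t''\), it has received a backward command before \(t''\). Let \(t'\) be the time of the last pulse before \(t''\). By the assumption of this case, \(t'+1<t_m+\eta\).

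Put \(y=t'+1-q(t')\), the excess of the phase over \(N-1\) at \(t'\). By \eqref{eq:target},
\[
t''\le q(t'')\le t'+1-(1-l_2^+)y,
\]
so \(y\le2\eta/(1-l_2^+)\). From the first backward command on, the phase exceeds \(N-1\) and grows at a rate of at least \(1-\rho^+\). The backward angle up to \(t'\) is thus at most \(\rho^+y/(1-\rho^+)\), and that between \(t'\) and \(t''\) is at most \(y\). Consequently,
\[
\frac{3a}8\le\frac a2-\eta\le q(t'')-s\le\frac{y}{1-\rho^+}\le\frac a4,
\]
which is impossible.
\end{proof}

\section{Proof of the Lower Bounds in Theorem \ref{thm:time}}\label{ap:lower}
\begin{proof}
First let all headings start in an arc of length \(1\). In one cycle, a robot turns forward by at most \(1\). It turns backward only while its phase is in \((N-1,N)\), and hence by at most \(1/(1-\rho^+)\). A cycle lasts at least half a period. So the headings remain in a half circle, where \(P\ge\pi-2\pi/N\), for \(\Omega(N)\) periods. Thus \(K=\Omega(N)\).

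For the other bounds, we use a trajectory on which every command is completed. Number the robots \(1,\dots,N\) in firing order, and let \(J=\lfloor N/2\rfloor\). Let the gaps between the virtual pulses equal \(1\), except for a gap \(1-h_0\) between robots \(J\) and \(J+1\). Here \(h_0>0\) is a small constant. Write \(u_{n,i}=u_{nN+i-1}\), set \(e_{n,i}=u_{n,i+1}-u_{n,i}\) for \(1\le i<N\), and set \(e_{n,0}=e_{n,N}=0\). We claim that
\begin{equation}\label{eq:linear}
u_{n+1,i}-u_{n,i}=l_{1,i}e_{n,i}-\kappa_ie_{n+1,i-1},
\end{equation}
where the forward strengths are read as zero for \(n=0\), because virtual pulses are not received.

To verify this, define pulse times by \eqref{eq:linear}. Taking differences gives
\begin{multline*}
(1+\kappa_{i+1})e_{n+1,i}\\
=(1-l_{1,i})e_{n,i}+l_{1,i+1}e_{n,i+1}+\kappa_ie_{n+1,i-1}.
\end{multline*}
Hence all \(e_{n,i}\ge0\), and \(e_{1,J}\ge h_0/(1+\kappa^+)\). By \eqref{eq:linear}, the sum \(S_n=\sum_ie_{n,i}=u_{n,N}-u_{n,1}\) is nonincreasing, so \(S_n\le h_0\). The gap between rounds \(n\) and \(n+1\) is
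\begin{equation}\label{eq:hole}
1+u_{n,N}-u_{n+1,1}\ge1+(1-l_1^+)S_n.
\end{equation}
All gaps are thus at least \(1-h_0\). For small \(h_0\), a robot presented with these pulses gets nonzero commands only from the two pulses adjacent to its own, and completes each before the next pulse. Their sizes are \(l_{1,i}e_{n,i}\) and \(l_{2,i}(1+\kappa_i)e_{n+1,i-1}=\kappa_ie_{n+1,i-1}\). The robot therefore fires at the time prescribed by \eqref{eq:linear}, which proves the claim.

Take weights \(w_0,\dots,w_N\in[0,1]\) with \(w_0=w_N=0\) and \(w_J\ge\frac12\), and put \(d_i=w_i-w_{i-1}\). Define
\[
E_n=\sum_{i=1}^{N-1}\big[(1-l_{1,i})w_i+l_{1,i}w_{i-1}\big]e_{n,i}\le S_n.
\]
For \(n\ge1\), summation by parts in \eqref{eq:linear} gives
\[
E_{n+1}-E_n=\sum_{i=1}^{N-1}(\kappa_{i+1}d_{i+1}-l_{1,i}d_i)\,e_{n+1,i}.
\]
Suppose that, for some \(\lambda>0\),
\begin{equation}\label{eq:weights}
\kappa_{i+1}d_{i+1}-l_{1,i}d_i\ge-\lambda w_i\qquad(1\le i<N).
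\end{equation}
Then \(E_{n+1}-E_n\ge-\lambda E_{n+1}/(1-l_1^+)\), and \(E_1\) is bounded below by a positive constant.

At the first pulse of round \(n+1\), which comes after at least \(n-1\) periods, the gap in \eqref{eq:hole} is the spacing between robots \(N\) and \(1\). At that moment,
\[
P\ge\frac cN\exp\Big(-\frac{\lambda n}{1-l_1^+}\Big)
\]
for a constant \(c>0\). Since \(\varepsilon\le N^{-2}\) implies \(1/(N\varepsilon)\ge\varepsilon^{-1/2}\), we obtain \(K=\Omega(\lambda^{-1}\log\frac1\varepsilon)\) for large \(N\), provided that \(\lambda\) is bounded by a constant. We now choose the team and the weights.

\emph{Case \(\delta>0\).} For any team, let \(w_J=1\) and let all other weights be zero. Then \eqref{eq:weights} holds with \(\lambda=1+\kappa^+\). Together with \(K=\Omega(N)\), this gives \(K=\Omega(N+\log\frac1\varepsilon)\).

\emph{Case \(\delta=0\).} The ranges of \(l_1\) and \(\kappa\) share a point \(l\in(0,1)\). Give every robot \(l_{1,i}=\kappa_i=l\), and let \(w_i=\sin(\pi i/N)\). Then \eqref{eq:weights} holds with \(\lambda=\pi^2/N^2\).

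\emph{Case \(\delta<0\).} Now \(r=\max\{l_1^-/\kappa^+,\ \kappa^-/l_1^+\}<1\). Give robots \(1,\dots,J\) the values \((l_{1,i},\kappa_i)=(l_1^-,\kappa^+)\), and the others the values \((l_1^+,\kappa^-)\). Choose \(d_1,\dots,d_J\ge0\) with sum \(1\) and \(d_{J+1},\dots,d_N\le0\) with sum \(-1\), such that
\begin{align*}
d_{i+1}&=(l_1^-/\kappa^+)\,d_i&&(1\le i<J),\\
d_i&=(\kappa^-/l_1^+)\,d_{i+1}&&(J<i<N).
\end{align*}
Then \(w_J=1\), the left side of \eqref{eq:weights} vanishes for \(i\ne J\), and \(|d_J|,|d_{J+1}|\le r^{J-1}\). Thus \eqref{eq:weights} holds with \(\lambda=(1+\kappa^+)r^{J-1}=e^{-\Omega(N)}\).
\end{proof}

\end{document}
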